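# On Pseudo-Data and the Curse of Dimensionality Under a Shared Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

High dimensional data is widely held to be impossible to anonymize, because an adversary can combine many attributes of a target. We show that knowledge of the target does not by itself force this conclusion. We assume that the records are independent draws from a population, and that the population is drawn from an arbitrary prior known to both the curator and the adversary. The adversary may know every attribute of the target, but has no other information. In this model we release a single table of pseudo-data, obtained by resynthesizing the true table a secret, random number of times. Even an adversary who holds the whole true table cannot tell, up to $(\epsilon,\delta)$, whether the release came from it or from a fresh sample. Any family $Q$ of counting queries is preserved within $\alpha$ once there are $O(\log|Q|\cdot\log(1/\delta)/(\epsilon\alpha^2))$ records, whatever the dimension. This is optimal up to a constant factor when $\delta$ is polynomially small and $|Q|$ is at least a fixed power of $1/\delta$. At a cost polynomial in $J$, a single target can be protected under $J$ priors at once. On finite domains, it can also be protected against $J$ fixed attacks on every population, with no prior. The model is close to the limit of what is possible, since one private reference record is known to bring the curse back.

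## 1 Introduction

A curator holds a table of $N$ personal records with $d$ attributes, and wishes to publish something from which its statistics can be mined. The $k$-anonymity model [22] treats a few attributes as quasi-identifiers. Aggarwal [1] observed that an acquaintance of the target may know any of the attributes, so that all combinations of them must be protected. He showed that grouping records then destroys nearly all information as $d$ grows. He conjectured that it may be better to give up inter-attribute information, and asked which privacy models remain effective in high dimensionality.

The later evidence has been mostly negative, and it is of two kinds.

- *Attacks on particular methods.* Additive randomization has its own curse of dimensionality [2], and sparse records can be re-identified from a few attributes [20].
- *Attacks on every method.* Tracing attacks [13, 6, 9] decide whether a target is in the table. They succeed against any accurate release of $d$ attribute means once $d$ exceeds about $N^2$. Accordingly, differential privacy [8] needs about $\sqrt d$ records [6], and this many suffice up to logarithmic factors [12].

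Attacks of the second kind use something that the adversary of [1] need not have: private information about *other people*. The amount can be very small, since one reference record from the same population suffices [9]. This leaves the original question open. Is there a curse when the adversary knows everything about the target, but knows no more about the population than the curator does?

We show that there is none, for any prior. Our method takes the synthetic data of Rubin [21], synthesizes new data from it, and repeats this a hidden number of times. The release is then one generation further from a fresh sample than from the true table, and the adversary cannot count the generations. We obtain the following results.

- Under any shared prior, the whole table is $(\epsilon,\delta)$-anonymous, and $O(\log|Q|\log(1/\delta)/(\epsilon\alpha^2))$ records preserve any family $Q$ of counting queries (Theorem 1). Inter-attribute information therefore need not be given up. Any other estimation problem with a metric loss loses a factor $O(\log(1/\delta)/\epsilon)$ in error and in failure probability (Theorem 2).
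- The bound of Theorem 1 is optimal in all four parameters, even for protecting one record, when $\delta$ is polynomially small and $|Q|\ge\delta^{-O(1)}$ (Theorem 3).
- One release can protect a single target under $J$ different priors, with a number of records polynomial in $J$ and otherwise free of the dimension (Theorem 4). On finite domains this gives a guarantee for every population against any $J$ fixed attacks (Theorem 5).

The guarantee is weaker than differential privacy. It averages over the prior and over the target, it concerns a single release, and it can fail against an adversary who holds a second record. The method also needs posterior samples, and we make no general claim about running time.

The adversary with an exchangeable prior was advocated by Kifer [15]. Our definition belongs to the family of distributional privacy notions [4, 5, 16]. It is also a prior-averaged relative of perfect generalization [7]. Elder [10] studied equal information between curator and analyst in adaptive data analysis. Differential privacy of one generation of posterior synthesis has been analyzed for Pitman–Yor priors [18].

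The closest work is that of Haghifam, Smith and Ullman [11], who show that attacks on a Gaussian mean can require many reference records. Their result concerns particular Gaussian families, and their protected estimator adds noise shaped by the true covariance. Theorem 1 holds for all priors and all queries, and its mechanism sees only the table. To our knowledge, the only earlier guarantee that is this general and free of the dimension is to publish a random subsample. That needs $N$ proportional to $1/\delta$, and it exposes the sampled records completely.

The remainder is arranged as follows. Section 2 presents the model and the method. Section 3 proves the lower bound. Section 4 treats better informed adversaries, and Section 5 concludes.

## 2 The Privacy Model

Records lie in a standard Borel space $\mathcal X$, such as $\{0,1\}^d$ or $\mathbb R^d$. A population $\mu$ is a distribution on $\mathcal X$, and it is drawn from a prior $\Pi$. The prior is arbitrary, so the attributes may be dependent in any way. Public information about the population can be absorbed into $\Pi$. Table 1 collects our notation. Throughout, $0<\epsilon\le1$, $0<\alpha\le 1$ and $0<\delta\le1/2$.

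| Notation | Definition |
|---|---|
| $X=(x_1,\dots,x_N)$ | The true table: $N$ independent draws from $\mu$ |
| $X'=(x'_1,x'_2,\dots,x'_N)$ | Independent draws from the same $\mu$, unseen by the curator |
| $Y$ | The release, a randomized function of $X$ |
| $Q$ | A finite family of counting queries $q:\mathcal X\to[0,1]$ |
| $q(\mu)$, $q(Z)$ | The mean of $q$ on the population, and on a table $Z$ |
| $U\approx V$ | $P[U\in S]\le e^\epsilon P[V\in S]+\delta$ for all $S$, and conversely |

Table 1: Notation

**Definition 1.** *A mechanism is* table-anonymous *for $\Pi$ if $(X,Y)\approx(X',Y)$. It is* record-anonymous *for $\Pi$ if $(x_i,Y)\approx(x'_1,Y)$ for every $i$. It is $(\alpha,\beta)$-accurate if, with probability at least $1-\beta$, the release gives every $q(\mu)$, $q\in Q$, within $\alpha$. All probabilities include the draw of $\mu$ from $\Pi$.*

Table anonymity implies record anonymity. The definition covers all combinations of attributes at once, since each is a function of the record. Thus a membership test that accepts a non-member with probability $\phi$ accepts a member with probability at most $e^\epsilon\phi+\delta$. The same comparison holds for the probability of inferring hidden attributes of the target from known ones. Under table anonymity it also holds for the probability of extracting from $Y$ something close to a record of the table.

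One *generation* applied to a table $Z$ consists of two steps. We draw a population from the posterior of $\Pi$ given $Z$, and then draw $N$ independent records from that population. Starting from $\mu_0=\mu$ and $X_0=X$, repeated generations give a Markov chain

$$\mu_0,\ X_0,\ \mu_1,\ X_1,\ \mu_2,\ X_2,\ \dots$$

This is the data augmentation chain of Tanner and Wong [23]. The curator can run it from $X_0$ without knowing $\mu_0$.

**The mechanism.** Let $m=\lceil\ln(1/\delta)/\epsilon\rceil$ and $L=2m+1$. Draw $R\in\{1,\dots,L\}$ with probabilities $w(r)\propto e^{-\epsilon|r-m-1|}$. Release $Y=X_R$, and keep $R$ secret.

The mechanism does not depend on $Q$. Its analysis rests on the fact that a fresh table behaves exactly like generation $-1$.

**Lemma 1.** *(a) Each pair $(\mu_r,X_r)$ and $(\mu_r,X_{r-1})$ has the law of $(\mu,X)$. (b) The sequence $(X',X_0,X_1,\dots)$ has the law of $(X_0,X_1,X_2,\dots)$.*

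**Proof:** Suppose that $X_{r-1}$ has the law of $X$. Since $\mu_r$ is drawn from the posterior, $(\mu_r,X_{r-1})$ has the law of $(\mu,X)$. Hence $\mu_r$ has law $\Pi$, and $(\mu_r,X_r)$ has the law of $(\mu,X)$ as well. This proves (a) by induction.

For (b), note that $X'$ has the law of $X$. Given $X'$, the true population follows the posterior, and $X_0$ is a sample from that population. So $X_0$ arises from $X'$ by one generation. The later generations depend on $X'$ only through $X_0$. ∎

Next we must control the drift of the statistics. We use the forward–backward martingale decomposition of reversible chains [17, 19]. It shows that the error grows only as the square root of the number of generations.

**Lemma 2.** *For every $r\ge0$,*

$$P\Big[\max_{q\in Q}|q(X_r)-q(\mu_0)|>\alpha\Big]\le4|Q|\exp\Big(-\frac{N\alpha^2}{2(r+1)}\Big).$$

**Proof:** Fix $q$. By telescoping,

$$q(X_r)-q(\mu_0)=\sum_{s=0}^{r}\big[q(X_s)-q(\mu_s)\big]-\sum_{s=1}^{r}\big[q(X_{s-1})-q(\mu_s)\big].$$

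Given the chain up to $\mu_s$, the table $X_s$ consists of $N$ independent draws from $\mu_s$. By Hoeffding's lemma, each term of the first sum has conditional moment generating function at most $e^{\lambda^2/(8N)}$.

Given the chain from $\mu_s$ onward, the table $X_{s-1}$ also consists of $N$ independent draws from $\mu_s$. This follows from the Markov property and Lemma 1(a). So the same bound holds for the terms of the second sum, when we condition in reverse order.

Each sum therefore has moment generating function at most $e^{(r+1)\lambda^2/(8N)}$. It exceeds $\alpha/2$ in absolute value with probability at most $2\exp(-N\alpha^2/(2(r+1)))$. A union bound completes the proof. ∎

**Theorem 1.** *For every prior $\Pi$ and every $N$, the mechanism is table-anonymous for $\Pi$. It is $(\alpha,\beta)$-accurate for every family $Q$ such that*

$$N\ \ge\ \frac{4(m+1)}{\alpha^2}\ln\frac{4|Q|}{\beta},\qquad m=\Big\lceil\frac{\ln(1/\delta)}{\epsilon}\Big\rceil .$$

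**Proof:** Let $\Lambda_r$ be the law of $(X_0,X_r)$. The law of $(X,Y)$ is $\sum_r w(r)\Lambda_r$. By Lemma 1(b), the law of $(X',Y)$ is $\sum_r w(r)\Lambda_{r+1}$. Consecutive weights are within a factor $e^\epsilon$ of each other, and $w(1)=w(L)\le e^{-\epsilon m}\le\delta$. Hence, for every event $S$,

$$\sum_{r=1}^{L}w(r)\Lambda_r(S)\le\delta+e^\epsilon\sum_{r=2}^{L}w(r-1)\Lambda_r(S)\le\delta+e^\epsilon P[(X',Y)\in S].$$

The converse inequality follows in the same way, with $w(L)$ in place of $w(1)$. Accuracy follows from Lemma 2, because $R$ is independent of the chain and $R+1\le2(m+1)$. ∎

There are at most $(2d)^t$ marginal queries of order $t$ on $d$ binary attributes. So $O(t\log d\cdot\log(1/\delta)/(\epsilon\alpha^2))$ records preserve all of them. For a numerical illustration, take $N=3\cdot10^8$, a population size also considered in [1]. Let $\epsilon=1$, $\delta=10^{-12}$ and $\beta=0.01$. Then all three-way marginals of one million binary attributes are preserved within $0.005$.

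The same release serves for tasks other than counting.

**Theorem 2.** *Let $\theta(\mu)$ be a parameter in a metric space. Suppose that an estimator $\hat\theta(X)$ is within $\alpha$ of $\theta(\mu)$ with probability at least $1-\beta$ under $\Pi$. Then $\hat\theta(Y)$ is within $(2L+1)\alpha$ of $\theta(\mu)$ with probability at least $1-(2L+1)\beta$.*

**Proof:** Consider the path $\theta(\mu_0),\hat\theta(X_0),\theta(\mu_1),\dots,\hat\theta(X_L)$. It has $2L+1$ links. By Lemma 1(a), each link is longer than $\alpha$ with probability at most $\beta$. Apply a union bound and the triangle inequality. ∎

## 3 Lower Bound Analysis

We now show that no mechanism improves on Theorem 1 by more than a constant factor. We use quantitative attributes, arranged in $B$ blocks of length $\ell$, so that $d=B\ell$. We assume that $\ell\ge10$ and $B\le e^{\ell/4}$.

The population is $\mathcal N(p,I_d)$, and the prior draws $p$ from $\mathcal N(0,I_d/\ell)$. Fix a $1/2$-net of the unit sphere of $\mathbb R^\ell$ with at most $5^\ell$ points. For each block $j$ and each net point $v$, the family $Q$ contains the indicator of $\langle v,x^j\rangle>0$, where $x^j$ is block $j$ of $x$. Thus $|Q|\le e^{2\ell}$. The true answer is $\Phi(\langle v,p^j\rangle)$, where $\Phi$ is the normal distribution function.

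This example shows why $R$ must be random. Let $c=N/(N+\ell)$, and let $\bar x$ be the mean of $X$. Given $X$, the mean $\bar y$ of $X_r$ has expectation $c^r\bar x$. For a large number of blocks, the law of large numbers puts $\langle x,\bar y\rangle/B$ near $c^{r-1}$ for a member and near $c^r$ for a non-member. So any fixed number of generations fails, including the usual single one. We will see that every anonymous mechanism must spread its error over many such steps.

**Lemma 3.** *From an $(\alpha,0.1)$-accurate release one can compute $y\in\mathbb R^d$ with $\|y\|^2\le4B$, such that $D:=\|y-p\|^2/B$ is at most $a:=6400\alpha^2$ with probability at least $0.8$.*

**Proof:** Choose $y^j$ in the ball of radius 2 so as to minimize the largest discrepancy between $\Phi(\langle v,y^j\rangle)$ and the released answers. By Gaussian concentration, all blocks satisfy $\|p^j\|\le2$, except with probability $Be^{-\ell/2}\le0.1$.

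Suppose that this holds and that the release is accurate. Then $|\Phi(\langle v,y^j\rangle)-\Phi(\langle v,p^j\rangle)|\le2\alpha$ for all net points $v$. Since $\Phi'\ge1/20$ on $[-2,2]$, we get $|\langle v,y^j-p^j\rangle|\le40\alpha$. The net property gives $\|y^j-p^j\|\le80\alpha$. ∎

The next lemma is a form of the correlation argument behind tracing attacks [6, 9].

**Lemma 4.** *We can write*

$$\frac{\langle x'_1-p,y\rangle}{B}=\xi_0,\qquad\frac{\langle\bar x-p,y\rangle}{B}=\frac{\ell}{N}\cdot\frac{\langle p,y\rangle}{B}+\xi_1,$$

*where $P[|\xi_j|>u]\le2\exp(-Bu^2/(16\ell))$ for $j=0,1$. Moreover, if $D\le1/9$ and $\|p\|^2\ge0.9B$, then $\langle p,y\rangle\ge B/2$.*

**Proof:** Given $(p,y)$, the variable $\xi_0$ is centered normal with variance at most $4/B$.

The residual $\zeta=p-c\bar x$ has law $\mathcal N(0,I_d/(N+\ell))$ and is independent of $(X,y)$. We have $\bar x-p=(\ell/N)p-(1+\ell/N)\zeta$. So $\xi_1=-(1+\ell/N)\langle\zeta,y\rangle/B$. Given $y$, this is centered normal with variance at most $4(N+\ell)/(N^2B)\le8\ell/B$.

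Finally, $\langle p,y\rangle\ge\|p\|(\|p\|-\sqrt{DB})\ge\sqrt{0.9}\,(\sqrt{0.9}-1/3)B\ge B/2$. ∎

**Theorem 3.** *Let $\alpha\le1/500$, and let $\ell$ be an integer with $e^{-\ell/8}\le\delta\le(\epsilon\alpha^2/\ell)^2$. There are a prior and a family of at most $e^{2\ell}$ counting queries for which every record-anonymous, $(\alpha,0.1)$-accurate mechanism has*

$$N\ \ge\ \frac{\ell\,\ln(1/\delta)}{128000\,\epsilon\alpha^2}.$$

**Proof:** Take $B=\lfloor e^{\ell/4}\rfloor\ge\delta^{-2}/2$. The hypotheses give $\ln(1/\delta)\ge24$ and $3a\le1/9$. Suppose that $N<\ell\ln(1/\delta)/(20a\epsilon)$, which is the negation of the claim. Put $s=\min(a,\ell/N)$, so that $s\ge a\epsilon/\ln(1/\delta)$.

Let $\mathcal G$ be the event that

$$\big|\|p\|^2/B-1\big|\le s/8,\qquad|\xi_0|,|\xi_1|\le s/16,\qquad\|x_i\|^2\le8\ell B\ \text{ for all }i.$$

By Lemma 4 and the standard chi-square tail bounds, $\mathcal G$ fails with probability at most

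$$6\exp\big(-Bs^2/(4096\ell)\big)+Ne^{-d/2}.$$

Here $Bs^2/(4096\ell)\ge5000/(\delta\ln^2(1/\delta))$, $N\le\delta^{-1/2}\ln(1/\delta)$ and $d\ge\delta^{-2}$. So $\mathcal G$ fails with probability at most $\delta$.

The adversary computes the score

$$W(x)=1+\frac{\|y\|^2-2\langle x,y\rangle}{B}=D+\Big(1-\frac{\|p\|^2}{B}\Big)-\frac{2\langle x-p,y\rangle}{B}.$$

The first expression uses only the target and the release. It is affine in $x$, and it is at least $1-\|x\|^2/B$. On $\mathcal G$, Lemma 4 gives

$$W(x'_1)\ge D-s/4,\qquad\text{and}\qquad W(\bar x)\le D-3s/4\ \text{ whenever }D\le1/9.\tag{1}$$

Let $G(t)=E(t-D)_+$. For $0\le t\le2a$, consider the test function

$$f(x)=\min\{(t-s/4-W(x))_+,\ 8\ell\}.$$

By (1), $Ef(x'_1)\le G(t)+8\ell\delta$.

On $\mathcal G$, the cap $8\ell$ does not affect any member. Convexity and (1) then give

$$\frac1N\sum_if(x_i)\ge(t-s/4-W(\bar x))_+\ge(t+s/2-D)_+.$$

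The last inequality also holds when $D>1/9$, because its right side is then zero. Hence the average of $Ef(x_i)$ is at least $G(t+s/2)-\delta$.

Record anonymity gives $Ef(x_i)\le e^\epsilon Ef(x'_1)+8\ell\delta$. Combining the three bounds,

$$G(t+s/2)\le e^\epsilon G(t)+32\ell\delta\qquad(0\le t\le2a).\tag{2}$$

We have $G(0)=0$, and $G(2a)\ge0.8a$ by Lemma 3. Applying (2) $k=\lceil4a/s\rceil$ times yields $0.8a\le32\ell\delta\,ke^{\epsilon k}$. Therefore

$$e^{2\epsilon k}\ge\epsilon ke^{\epsilon k}\ge\frac{160\,\epsilon\alpha^2}{\ell\delta}\ge\delta^{-1/2},$$

so that $k\ge\ln(1/\delta)/(4\epsilon)$. On the other hand, $4a/s=\max(4,4aN/\ell)<\ln(1/\delta)/(5\epsilon)$. Since $\ln(1/\delta)\ge24$, this gives $k<\ln(1/\delta)/(4\epsilon)$, a contradiction. ∎

In this range, Theorems 1 and 3 show that the worst-case number of records is $\Theta(\log|Q|\log(1/\delta)/(\epsilon\alpha^2))$. Protecting the whole table costs only a constant factor more than protecting one record.

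## 4 Analysis of Better Informed Adversaries

Some limit on the adversary's knowledge of the population is necessary. The following observation is the attack of [9], restated for the prior of Section 3.

**Observation 1.** *For $N\ge2$, there is an instance of that prior with $d=O(N^2\log^2N)$ and $|Q|=N^{O(1)}$ for which the following holds. Against any $(1/500,0.1)$-accurate mechanism, a test that also knows $x'_2$ accepts some member with probability at least $0.7$. It accepts a non-member with probability at most $N^{-10}$.*

**Proof:** Take $B=\lceil CN^2\ln N\rceil$ for a large constant $C$, and $\ell=\lceil4\ln B\rceil$. Accept $x$ if $\langle x-x'_2,y\rangle/B\ge\ell/(4N)$. For a non-member, this score is conditionally centered normal with variance at most $8/B$, which gives the second claim. By Lemmas 3 and 4, with probability at least $0.7$ the average score of the members is at least $\ell/(2N)-2\cdot\ell/(8N)$. ∎

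The reference record contains an amount of information that grows with $d$. We now show that a *bounded* amount of secret information about the population does not bring the dimension back.

Suppose that the adversary observes a signal $\kappa\in\{1,\dots,J\}$. The signal may be any randomized function of $\mu$, for example a summary of private reference data. The curator knows how the signal is generated, but not its value. The curator must then be anonymous for each of the $J$ conditional priors.

The chain of Section 2 is tied to one prior. Our plan is to learn about $\kappa$ from noisy probes, until a further block of records would no longer change our beliefs about it. The chain for the resulting posterior then serves all the plausible priors at once. The probes use randomized response [24], in a loop similar in spirit to that of [12].

Let $\kappa$ be uniform on $\{1,\dots,J\}$, and let $\mu$ be drawn from $\Pi_\kappa$. Set

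$$L_0=\lceil\log_2(2/\delta)\rceil,\qquad\delta_0=\frac{\delta}{2J},\qquad\gamma=\frac1{200J^2L_0},$$

$$n=\Big\lceil\frac{2(L_0+1)\ln(400J|Q|)}{\alpha^2}\Big\rceil,\qquad T=\Big\lceil\frac{28800\,J^2\ln(2/\delta_0)}{\gamma^2}\Big\rceil.$$

The *base mechanism* takes $N_0=(2T+1)n$ records. It divides them into $T$ pairs of blocks of size $n$ and one final block $Z_0$. It may output a failure symbol $\bot$, which counts as inaccurate.

The mechanism keeps a history $h$ of probe results. Let $P_h$ denote probability given $h$. Call $k$ *live* if $P_h(\kappa=k)\ge\delta_0$. For two unused blocks $Z,Z'$, define

$$\rho_k(Z)=\frac{P_h(\kappa=k\mid Z)}{P_h(\kappa=k)},\qquad\rho_k(Z,Z')=\frac{P_h(\kappa=k\mid Z,Z')}{P_h(\kappa=k)}.$$

These are the densities of the blocks given $\kappa=k$, relative to their law under $P_h$. The *bad events* are $\{\rho_k(Z)>2\}$ and $\{\rho_k(Z,Z')<1/2\}$, for live $k$. A pair of blocks is *good* if it lies in no bad event. The mechanism proceeds as follows.

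1. While some bad event $E$ has $P_h(E)>\gamma$, take the first such event in a fixed order. Evaluate its indicator on the next pair of blocks, flip this bit with probability $1/4$, and append it to $h$. If all $T$ pairs have been used, output $\bot$.
2. Draw $R\in\{0,\dots,L_0\}$ with probabilities $w_0(r)\propto2^r$. Run $R$ generations $Z_0,Z_1,\dots,Z_R$, using the law of $\mu$ given $h$ as the prior. Output $Z_R$ if all the links $(Z_{r-1},Z_r)$ are good. Otherwise output $\bot$.
3. Independently, with probability $1/20$, replace the output by $\bot$.

**Lemma 5.** *The base mechanism is $(\alpha,0.1)$-accurate under each $\Pi_k$.*

**Proof:** We first bound the number of probes, using the potential

$$\Psi=\sum_k\ln\big(P_h(\kappa=k)+\delta_0\big).$$

Posterior probabilities are martingales, so no term of $\Psi$ increases in expectation.

Suppose that a bad event $E$ for $k$ is probed. Its probability given $\kappa=k$ is at least $2P_h(E)$ or at most $P_h(E)/2$. So the probability that the new bit is 1 changes by at least $\gamma/4$ when we condition on $\kappa=k$. The posterior probability of $k$ is therefore multiplied by a factor $F\in[1/3,3]$ with mean 1 and variance at least $\gamma^2/4$.

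Since $k$ is live, its term changes by $\ln(1+u(F-1))$ for some $u\in[1/2,1]$ determined by $h$. We have $\ln(1+v)\le v-v^2/18$ on $[-2/3,2]$. So each probe lowers $\Psi$ by at least $\gamma^2/288$ in expectation.

The range of $\Psi$ is at most $J\ln(2/\delta_0)$. Hence the expected number of probes is at most $288J\ln(2/\delta_0)/\gamma^2$. By Markov's inequality, step 1 outputs $\bot$ with probability at most $1/(100J)$.

Now condition on a history for which step 1 ends normally. By Lemma 1, each link has the law of $(Z,Z')$ under $P_h$. So some link fails to be good with probability at most $2JL_0\gamma=1/(100J)$. By Lemma 2, $Z_R$ is inaccurate with probability at most $1/(100J)$.

Conditioning on $\kappa=k$ multiplies these three probabilities by at most $J$. With step 3, the total is at most $0.03+0.05$. ∎

**Lemma 6.** *Under each $\Pi_k$, the output $Y$ of the base mechanism satisfies, for all $i$ and $S$,*

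$$P[(x_i,Y)\in S]\le20\,P[(x'_1,Y)\in S]+\delta.$$

**Proof:** Suppose first that $x_i$ lies in one of the $T$ pairs. It affects the output only through one randomized bit. Replacing it in the input by a fresh record changes every output probability by a factor of at most 3. After this replacement, $(x_i,Y)$ has the law of $(x'_1,Y)$, which proves the claim.

Now suppose that $x_i$ lies in $Z_0$. On the part of $S$ where $Y=\bot$, step 3 gives the bound with factor 20 and no additive term. So assume that $S$ contains only outputs other than $\bot$. Step 3 then scales both sides equally, and we may ignore it.

Given $\kappa=k$, the probability that $k$ is not live at the end of step 1 is at most $J\delta_0=\delta/2$. Fix a history $h$ for which step 1 ends normally and $k$ is live. Regard $S$ as an event about a block and an output, by reading the record in the position of $x_i$. For the chain under $P_h$, put

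$$a_r=P_h\big[(Z_0,Z_r)\in S\text{ and the first }r\text{ links are good}\big].$$

Conditioning on $\kappa=k$ reweights this chain by $\rho_k(Z_0)$, which is at most 2 when the first link is good. So the probability for the member is at most

$$w_0(0)+2\sum_{r=1}^{L_0}w_0(r)\,a_r.$$

For the non-member, let $Z_{-1}$ be a fresh block from $\mu$. By Lemma 1(b), $(Z_{-1},Z_0,\dots)$ has the law of $(Z_0,Z_1,\dots)$ under $P_h$. Conditioning on $\kappa=k$ reweights it by $\rho_k(Z_{-1},Z_0)$, which is at least $1/2$ when that pair is good. So the probability for the non-member is at least

$$\frac12\sum_{r=0}^{L_0-1}w_0(r)\,a_{r+1}.$$

Since $w_0(r+1)=2w_0(r)$ and $w_0(0)\le\delta/2$, the first quantity is at most 8 times the second, plus $\delta/2$. Averaging over $h$ completes the proof. ∎

It remains to amplify this one-sided bound by subsampling, as in [14].

**Theorem 4.** *For any priors $\Pi_1,\dots,\Pi_J$, there is one mechanism that is record-anonymous and $(\alpha,0.1)$-accurate for each of them, with*

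$$N=O\Big(\frac{J^6\ln^4(2J/\delta)\,\ln(2J|Q|)}{\epsilon\alpha^2}\Big).$$

*It is invariant under reordering of the table. Its input and output sizes do not depend on the priors.*

**Proof:** Let $N=\lceil19N_0/\epsilon\rceil$. Run the base mechanism on $N_0$ distinct records, chosen at random and in random order. Accuracy follows from Lemma 5.

Fix $k$, and let $P_{\rm in}$ and $P_{\rm out}$ be the laws of $(x_i,Y)$ and $(x'_1,Y)$. Record $i$ is chosen with probability $\lambda\le\epsilon/19$. If it is not chosen, $(x_i,Y)$ has exactly the law $P_{\rm out}$. By Lemma 6,

$$(1-\lambda)P_{\rm out}(S)\le P_{\rm in}(S)\le(1+19\lambda)P_{\rm out}(S)+\delta.$$

Both $1+19\lambda$ and $1/(1-\lambda)$ are at most $e^\epsilon$. ∎

Since Theorem 4 holds for all priors, duality lets us remove the prior when the attacks are known in advance. An *attack* is a function $A(x,y)\in[0,1]$. It gives the probability of accusing the target $x$ on seeing the release $y$.

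**Theorem 5.** *Let $\mathcal X$ be finite, and let $A_1,\dots,A_J$ be any attacks. There is a mechanism, with $N$ bounded as in Theorem 4, such that the following hold for every population $\mu$.*

*(a) With probability at least $0.9$, all queries in $Q$ are answered within $\alpha$.*

*(b) For all $i$ and $k$, $\ EA_k(x_i,Y)\le e^\epsilon EA_k(x'_1,Y)+\delta$, and conversely.*

**Proof:** Use the input and output sizes that Theorem 4 gives for $2J+1$ priors. The order-invariant mechanisms of these sizes form a compact convex set $\mathcal M$ of finite dimension. Each requirement is a closed affine inequality on $\mathcal M$. It is indexed by a population and by one of $2J+1$ types: accuracy, or an attack together with a direction.

By compactness, it suffices to satisfy any finite set of these inequalities. By the minimax theorem, it then suffices to satisfy each convex combination of them.

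Group the weights of such a combination by type, and normalize each group to a prior on populations. For a type of weight zero, use any prior. The mechanism of Theorem 4 for these priors satisfies the averaged inequality of every type. It therefore satisfies the combination. ∎

For example, fix any similarity score between a target and a release that takes $J$ values. Theorem 5 defeats all thresholds on this score at once. This remains true if the adversary sets the threshold with exact knowledge of the population. Fixed scores with calibrated thresholds are the prevailing form of attack in practice [11]. The theorem does not cover thresholds that are calibrated separately for each target.

## 5 Conclusions and Summary

When the adversary knows no more about the population than the curator does, no combination of the target's attributes forces a curse of dimensionality. One table of pseudo-data preserves inter-attribute statistics and is anonymous. For counting queries, the number of records exceeds the usual sampling bound by a factor of order $\log(1/\delta)/\epsilon$, and Theorem 3 shows that this factor is necessary. In this sense, the curse for aggregate releases comes from the adversary's private knowledge of other people.

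Two limitations remain. First, our guarantees concern one release. A second independent release can act as reference data, so later publications should be derived from the first. Second, Theorem 4 tolerates $b$ secret bits about the population at a cost exponential in $b$, although this cost does not depend on the dimension. We have not been able to determine whether a cost polynomial in $b$ is possible.
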